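# HOW NEARLY PROPORTIONAL CAN SMOOTHING BIAS BE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stoker (1991) observed that a normal kernel with a fixed bandwidth shrinks the score of a normal density proportionally, and does so approximately for normal mixtures. This paper determines how far that approximation extends when the factor is a scalar $a\in[1/2,1)$. We consider any density, in any fixed dimension, with finite variance and finite Fisher information. Let $\delta$ be its root mean squared departure from proportional bias and $S$ its spread, both in bandwidth units. Let $d$ be its $L^1$ distance from the normal mixtures whose component variance corresponds to $a$. We prove that, for every $\epsilon>0$,

$$\delta\ \ge\ C^{-1}\left(d^{\,4a/(1+a)}/S\right)^{1+\epsilon},$$

where $C$ depends only on $a$, $\epsilon$ and the dimension. Neither the shape of the density nor its number of modes is restricted.

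For $a>1/2$, two constructions show that the powers of $d$ and $S$ are the best possible, apart from $\epsilon$. One has two humps, and its bias is much closer to proportional than that of the corresponding normal mixture. The other has many humps, and its bias becomes proportional although it stays a fixed distance from the mixtures.

KEYWORDS: Kernel; Score; Bias Correction; Normal Mixture; Stability

## 1. Introduction

A bias that rescales an estimated function is easy to remove, while a bias that changes its shape is not. This distinction is central to Stoker's (1991) study of the kernel estimator of the score $\ell=-f'/f$ of a density $f$. With the bandwidth $h$ held fixed, the estimator converges to the score $\lambda_h$ of a smoothed density. For a normal kernel and spherical normal data, Stoker finds that $\lambda_h=a\ell$ for a constant $a<1$. For mixtures of normals with a common variance, he bounds $\lambda_h-a\ell$ and argues that it can be small. He then proposes to correct estimated scores by rescaling them, and asks how widely such a correction applies.

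This paper gives a converse to his calculations. For densities of a given spread, and factors $1/2\le a<1$, nearly proportional bias occurs only near normal mixtures of the kind he considered. Any other density leaves an error after rescaling, and we bound that error from below.

The exponent in the bound is not the one that linearization would suggest. A residual of size $\delta$ is compatible with a distance from the mixtures of about $\delta^\theta$, where

$$\theta=\frac{1+a}{4a}=\frac12+\frac{h^2}{4\sigma^2} \tag{1.1}$$

and $\sigma^2>h^2$ is the component variance. The exponent therefore varies continuously with the bandwidth.

The closest results known to us are in nonlinear analysis. Struwe (1984) showed that nonnegative approximate critical points of the Sobolev inequality, with bounded energy, split into separated copies of one profile. Figalli and Glaudo (2020) and Deng, Sun and Wei (2021) found the sharp rates, with a fractional exponent in high dimensions. Wei and Wu (2022) treated the logarithmic Sobolev inequality, where the profiles are normal. These papers concern differential equations, and they fix the number of profiles. Our equation is nonlocal, the humps may have any number and any heights, and the exponent (1.1) appears to be new. Separated normal mixtures also occur as near-extremizers of information inequalities (Courtade, Fathi and Pananjady 2018; Eldan, Lehec and Shenfeld 2020).[1]

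Section 2 sets up the problem and relates it to a Markov chain. Section 3 states the lower bound, Section 4 gives the examples, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Proportional Bias and Its Residual

### 2.1 Basic Framework

Let $x$ be a $k$-vector with density $f$. A prime denotes a gradient or Jacobian, and $\|\cdot\|$ is the Frobenius norm. Expectations of functions of $x$ are taken under $f$.

**Assumption 2.1:** $E|x|^2<\infty$, and $f$ has finite Fisher information, meaning that $\sqrt f$ has a square integrable weak gradient.

**Assumption 2.2:** The kernel $\mathcal K$ is the $N(0,I)$ density.

**Assumption 2.3:** The factor $a$ is a scalar, with $1/2\le a<1$.

Let $\phi_h$ be the density of $x+hZ$, where $Z$ is an independent $N(0,I)$ vector, and put $\lambda_h=-\phi_h'/\phi_h$. Define $\sigma^2$ by $a=\sigma^2/(\sigma^2+h^2)$, so that the $N(0,\sigma^2I)$ density has $\lambda_h=a\ell$. Assumption 2.3 says that $h\le\sigma$. It covers every entry of Stoker's Table 3, as well as his simulation design.

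We compare three quantities:

$$\delta=h\left(E|\lambda_h-a\ell|^2\right)^{1/2},\qquad S=\left(1+\frac{E|x-Ex|^2}{h^2}\right)^{1/2},\qquad d=\inf_g\int|f-g|. \tag{2.1}$$

The infimum is over all mixtures $g$ of the densities $N(\mu,\sigma^2I)$, with an arbitrary mixing distribution for $\mu$. The rescaled score $\lambda_h/a$ has root mean squared error $\delta/(ah)$.[2]

The three quantities are unchanged when $x$ and $h$ are multiplied by the same number. **From now on we take $h=1$**, drop the subscript $h$, and write

$$s=\sigma^2=\frac a{1-a},\qquad \tau=s+1,\qquad \xi=\lambda-a\ell .$$

### 2.2 Implied Centers and a Markov Chain

Define

$$c(x)=x-\tau\lambda(x),\qquad H(x)=c'(x). \tag{2.2}$$

If $f$ is $N(\mu,sI)$, then $c(x)=\mu$ everywhere. In general, $c(x)$ is the mean of the normal component implied by the smoothed score at $x$.

Let $Y_0,Y_1,\dots$ be the Markov chain with $Y_0\sim f$ and transition density

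$$q(x,y)=\mathcal K(x-y)f(y)/\phi(x). \tag{2.3}$$

A subscript $x$ denotes conditioning on $Y_0=x$, and $Q\psi(x)=E_x\psi(Y_1)$.

**Lemma 2.1:** Under Assumptions 2.1–2.3,

$$c-Qc=\tau Q\xi, \tag{2.4}$$

$$H=aQH+(1-a)\,\mathrm{Cov}_x(c,c)+\mathrm{Cov}_x(c,\xi)+\tau\,\mathrm{Cov}_x(\xi,Y_1), \tag{2.5}$$

where $c$ and $\xi$ are evaluated at $Y_1$ inside the covariances.

When the bias is nearly proportional, (2.4) says that $c(Y_n)$ is nearly a martingale. Equation (2.5) bounds the derivative of $c$ in terms of the increments of that process.

## 3. A Lower Bound on the Residual

Let $g_f$ be the density of $c(x)+\sqrt s\,Z$. It is one of the mixtures in (2.1).

**Theorem 3.1:** Under Assumptions 2.1–2.3, let $\theta=(1+a)/(4a)$ and $0<\epsilon<\theta$. There is a constant $C$, depending only on $k$, $a$ and $\epsilon$, such that

$$\int|f-g_f|+E\|H\|\ \le\ C\,S^{\theta}\,\delta^{\,\theta-\epsilon}. \tag{3.1}$$

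Consequently, for every $\epsilon>0$ and another such constant,

$$\delta\ \ge\ C^{-1}\left(d^{\,4a/(1+a)}/S\right)^{1+\epsilon}. \tag{3.2}$$

The second term of (3.1) adds information about the mixture. The Jacobian of the smoothed score must be close, on average, to the value $I/\tau$ that it takes for a single normal component. Thus being a normal mixture is not enough to make $\delta$ small.

An informal calculation explains the exponent. Take two humps a large distance $L$ apart. In equilibrium, the chain (2.3) jumps between them at a rate of about $\exp[-L^2/(4s+2)]$. Each jump moves $c$ toward the other hump, and by (2.4) this drift must appear in the residual. The departure from a normal mixture, however, occurs in the valley between the humps, whose probability is about $\exp(-L^2/8s)$. The ratio of the two exponents is $\theta$. Most of the proof consists of showing that an arbitrary density with a small residual has enough structure for this comparison to apply.

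## 4. Sharpness of the Exponents

Exact proportionality means that $\mathcal K*f$ is a multiple of $f^a$. Both examples are approximate solutions of this equation. Their densities are smooth and positive and satisfy Assumption 2.1. Constants in this section depend only on $k$, $a$ and $\epsilon$.

### 4.1 Two Humps

We add the $a$-th powers of two normal densities and raise the sum to the power $1/a$. We then apply the map $f\mapsto(\mathcal K*f)^{1/a}$ a fixed number of times, and normalize.

**Theorem 4.1:** Let $1/2<a<1$ and $\epsilon>0$. In every dimension, and for all large $L$, there is a density with

$$S\le CL,\qquad \delta\le C\exp\left[-\frac{(1-\epsilon)L^2}{4s+2}\right],\qquad d\ge\frac1{CL}\exp\left[-\frac{L^2}{8s}\right]. \tag{4.1}$$

For comparison, take the equally weighted normal mixture with means $L$ apart. Stoker's formula (4.10) gives $|\xi|\ge L/C$ at distances between $1/L$ and $2/L$ from the midpoint, so that $\delta\ge C^{-1}\exp(-L^2/16s)$. For small $\epsilon$, the residual in (4.1) is of smaller order than the square of this.

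### 4.2 Many Humps

In a long row of equally spaced humps, the drifts to the left and to the right cancel. This is why the spread must appear in Theorem 3.1.

**Theorem 4.2:** Let $1/2<a<1$. In every dimension, and for all large $n$, there is a density with

$$S\le Cn,\qquad \sup_x|\lambda(x)-a\ell(x)|\le C/n,\qquad E|\ell|^2\ge1/C,\qquad d\ge1/C. \tag{4.2}$$

Together, the three theorems identify all valid power bounds, apart from boundary cases.

**Corollary 4.3:** Let $1/2<a<1$ and $\alpha,\beta>0$. Consider the inequality $d\le CS^\alpha\delta^\beta$, with one constant for all densities on $\mathbb R^k$ that satisfy Assumption 2.1. It is true if $\beta<\min(\alpha,\theta)$ and false if $\beta>\min(\alpha,\theta)$.

## 5. Conclusion

For a normal kernel and shrinkage of at most one half, rescaling can make the score error much smaller than $1/S$ only for densities near a normal mixture with a common variance. Stoker's examples therefore describe the scope of the correction at that level of accuracy. At errors of order $1/S$, other densities appear.

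Several questions remain. We have not treated matrix factors, other kernels, or $a<1/2$, and we do not claim sharpness at $a=1/2$. The examples settle the exponents, but they do not show that (3.2) is attained for every pair $(d,S)$. We have not tried to make the constants small or to track their dependence on the dimension.

## Appendix: Proofs of Theorems

Put $p=1/a$. We use repeatedly that

$$1<p\le2,\qquad s\ge1,\qquad ps=\tau,\qquad p-1=1/s,\qquad a+1/\tau=1 .$$

Write $\gamma_\mu(x)=\exp(-|x-\mu|^2/2s)$, so that $\mathcal K*\gamma_\mu=a^{k/2}\gamma_\mu^a$. Let $B(x,t)$ denote a closed ball. The constant $C$ may change from line to line. Put

$$U(x)=E_x|Y_1-x|^2,\qquad V(x)=E_x|c(Y_1)-c(x)|^2 .$$

**Proof of Lemma 2.1:** Differentiating the kernel gives $\lambda(x)=x-E_xY_1$ and $(Q\psi)'(x)=\mathrm{Cov}_x(\psi(Y_1),Y_1)$. Hence

$$|\lambda|^2\le U,\qquad \|H\|\le C(1+U). \tag{A.1}$$

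Jensen's inequality gives $e^{U/2}\le1/\phi$. So $U$ grows at most quadratically, which justifies the integrations by parts here and below.

Differentiating $f$ instead of the kernel gives $\lambda=Q\ell$. Therefore

$$Qc=x-\lambda-\tau(a\lambda+Q\xi)=c-\tau Q\xi,$$

which is (2.4). Differentiating (2.4) gives $H=\mathrm{Cov}_x(c+\tau\xi,Y_1)$.

The score of $q(x,\cdot)$ is $y-x+\ell(y)$, and $y+\ell(y)=py-c(y)/s-p\xi(y)$. Integration by parts therefore gives

$$aQH=\mathrm{Cov}_x(c,Y_1)-(1-a)\mathrm{Cov}_x(c,c)-\mathrm{Cov}_x(c,\xi).$$

Subtracting this from the expression for $H$ gives (2.5). QED Lemma 2.1.

**Proof of Theorem 3.1:** Take $Ex=0$. Constants depend only on $k$ and $a$ until the last step.

*Step 1. Preliminary bounds.* On any unit cube $I$ we have $\phi\ge C^{-1}\int_If$, so $\int_If/\phi\le C$. Summing over cubes gives

$$\int e^{-|x-y|^2/4}\,\frac{f(x)}{\phi(x)}\,dx\le C\qquad\text{for all }y.$$

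It follows that, for $\psi\ge0$,

$$Ee^{|Y_1-Y_0|^2/4}\le C,\qquad E\psi(Y_j)\le C^jE\psi(Y_0). \tag{A.2}$$

By (A.1) and (A.2), the left side of (3.1) is bounded by a constant. We may therefore assume that $\delta$ is small and that $\Delta=S\delta\le1$. Below we use only that $E|\xi|^2\le\delta^2$, so the case $\delta=0$ follows by taking a limit. Put

$$\Lambda=\ln(1/\delta),\qquad n=\lceil\log_p\Lambda\rceil .$$

We use two orders of comparison:

- $A\lesssim B$ means $A\le e^{C\sqrt\Lambda}B$, and $A\sim B$ means $A\lesssim B\lesssim A$.
- $A\preceq B$ means $A\le e^{C\Lambda^{4/5}}B$.

Powers of $\Lambda$, and in particular $C^n$, are absorbed by both.

By (A.1), (A.2) and Jensen's inequality, each of the variables

$$U(Y_0),\qquad V(Y_0),\qquad |c(Y_1)-c(Y_0)|^2,\qquad \|H(Y_j)\|\quad(j\le n)$$

satisfies $Ee^{X/C}\le C\Lambda^C$. For any such variable $X$ and any event $A$,

$$E[X;A]\le C\Lambda P(A)+C\delta^2. \tag{A.3}$$

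Choose $\rho=C_0\sqrt\Lambda$, with $C_0\ge1$ so large that the events $|Y_1-Y_0|>\rho$ and $(U+V)(Y_0)>\rho^2$ each have probability at most $\delta^2$.

Define $r=f/\phi^p$ and $u=\sqrt r$. Then $u'=(p/2)u\xi$, so

$$\phi^p|u'|^2\le f|\xi|^2. \tag{A.4}$$

Suppose that $\omega(x,y)\ge0$ vanishes for $|x-y|>\rho$, and that $\omega(x,y)\lesssim\phi(z)^p$ for every $z$ on the segment $[x,y]$. Integrating $u'$ along segments and using (A.4) gives

$$\iint\omega(x,y)\,[u(x)-u(y)]^2\,dx\,dy\lesssim\delta^2. \tag{A.5}$$

Finally, Jensen's inequality gives, for all $x$ and $z$,

$$\phi(z)\ge\phi(x)\exp\left[-\lambda(x)\cdot(z-x)-|z-x|^2/2\right]. \tag{A.6}$$

*Step 2. Regular points and tame pairs.* Call $x$ *regular* if

1. $U(x)+V(x)\le\rho^2$;
2. $f(x)\ge\delta^2\phi(x)$;
3. $u\ge u(x)/2$ on at least half of $B(x,1)$.

Conditions 1 and 2 each fail with probability at most $\delta^2$. Under condition 1, (A.6) gives $\phi\gtrsim\phi(x)$ on $B(x,1)$. Apply (A.5) with $\omega=\phi(x)^p$ for such $x$ and $|y-x|\le1$. This shows that condition 3 fails with probability $\lesssim\delta^2$. So the regular set $\mathcal R$ satisfies $P(Y_0\notin\mathcal R)\lesssim\delta^2$.

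If $x\in\mathcal R$, then $f\gtrsim f(x)$ on half of $B(x,1)$. Hence

$$\phi(z)\gtrsim f(x)\mathcal K(z-x)\qquad(x\in\mathcal R,\ |z-x|\le\rho). \tag{A.7}$$

Put $W=r^s1_{\mathcal R}$ and $\chi=W\phi$. On $\mathcal R$ we have

$$\chi=(f/\phi)^s,\qquad Wf=\chi^p,\qquad \delta^{2s}\le\chi\le N_0, \tag{A.8}$$

where $N_0=e^{C\sqrt\Lambda}$ by (A.7).

Let $b=a^{-1/2}$. Call $(x,y)$ *tame* if both points are regular, $|x-y|\le\rho$, and $1/b\le W(x)/W(y)\le b$. This relation is symmetric. We claim that

$$P[(Y_0,Y_1)\text{ is not tame}]\lesssim\delta. \tag{A.9}$$

It suffices to consider the set $A$ of pairs that fail only the condition on $W$. On $A$ we have $r(x)\le C[u(x)-u(y)]^2$. For $z\in[x,y]$, (A.7) gives

$$\phi(z)\gtrsim f(y)\mathcal K(x-y)=q(x,y)\phi(x).$$

So (A.5) yields $\iint_Af(x)q^p\lesssim\delta^2$. Since $\iint_Af(x)\le C\rho^k$, Hölder's inequality gives $\iint_Af(x)q\lesssim\delta^{2a}\le\delta$. This proves (A.9).

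*Step 3. An energy bound.* Put $J(x,y)=f(x)f(y)\mathcal K(x-y)$ and $\eta=\sqrt W$. Note that $W(x)J=\chi(x)f(x)q(x,y)$. We first show that

$$\iint J\,[\eta(x)-\eta(y)]^2\lesssim\delta^2. \tag{A.10}$$

For pairs with an irregular point, or with $|x-y|>\rho$, bound the square by $W(x)+W(y)$. By (A.8) and (A.2), these pairs contribute $\lesssim\delta^2$.

For the other pairs, suppose by symmetry that $u(x)\ge u(y)$. Since $\eta=u^s$ and $s\ge1$,

$$[\eta(x)-\eta(y)]^2\le s^2r(x)^{s-1}[u(x)-u(y)]^2 .$$

Applying (A.7) at both ends gives $J\lesssim\phi(z)^2$ for $z\in[x,y]$. In particular $J\lesssim\phi(x)^2\lesssim r(x)^{-2s}$. Because $p\le2$ and $s(2-p)=s-1$,

$$J=J^{p/2}J^{1-p/2}\lesssim\phi(z)^p\,r(x)^{1-s}.$$

Now (A.5) gives (A.10).

Write arguments as subscripts. By symmetry, (2.4), (A.2) and the bound $E|c|^2\le CS^2$,

$$\tfrac12\iint J\,(c_x-c_y)\cdot(W_xc_x-W_yc_y)=\tau E[\chi\,c\cdot Q\xi]\lesssim\Delta .$$

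Use the identity

$$W_xc_x-W_yc_y=\eta_x\eta_y(c_x-c_y)+(\eta_x-\eta_y)(\eta_xc_x+\eta_yc_y).$$

By the Cauchy–Schwarz inequality and (A.10), the second term contributes $\lesssim\delta\,(E[\chi|c|^2V])^{1/2}\lesssim\Delta$ in absolute value. Therefore

$$\iint\eta_x\eta_y\,J\,|c_x-c_y|^2\lesssim\Delta. \tag{A.11}$$

*Step 4. Normal envelopes from above.* Define $D\ge0$ on $\mathcal R$ by $\chi=N_0e^{-D^2/2\tau}$. By (A.8), $D\le C\sqrt\Lambda$.

Suppose that $(x,y)$ is tame and $q(x,y)\ge e^{-\sqrt\Lambda}$. Then $\chi(x)\lesssim\chi(y)^p\mathcal K(x-y)$, that is,

$$pD(y)^2+\tau|x-y|^2\le D(x)^2+C\sqrt\Lambda .$$

Since $1/p+1/\tau=1$, this and the Cauchy–Schwarz inequality give

$$D(y)^2\le aD(x)^2+C\sqrt\Lambda,\qquad D(y)+|x-y|\le D(x)+C\Lambda^{1/4}. \tag{A.12}$$

Let $\mathcal G$ be the set of $x$ from which the first $n$ steps of the chain are all tame with probability at least $1/2$. By (A.2) and (A.9), $P(Y_0\notin\mathcal G)\lesssim\delta$.

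From any point, a tame step with $q<e^{-\sqrt\Lambda}$ has probability at most $C\rho^ke^{-\sqrt\Lambda}<1/(4n)$. So each $x\in\mathcal G$ starts a path $x=x_0,\dots,x_n$ of tame steps that all satisfy (A.12). Since $a^n\le1/\Lambda$, its endpoint satisfies

$$D(x_n)^2\le C_1\sqrt\Lambda,\qquad |x-x_n|\le D(x)+Cn\Lambda^{1/4},\qquad W(x_n)\sim W(x).$$

Let $\mathcal M$ be a maximal 1-separated subset of $\{y\in\mathcal R:D(y)^2\le C_1\sqrt\Lambda\}$. For $\mu\in\mathcal M$, put $w_\mu=\phi(\mu)$. By (A.6), $\sum w_\mu\lesssim\int\phi=1$.

Some $\mu\in\mathcal M$ lies within distance 1 of $x_n$, and (A.6) gives $\phi(x_n)\sim w_\mu$. For this $\mu$ we have $|x-\mu|^2\le D(x)^2+C\Lambda^{4/5}$. Using (A.8), we obtain

$$|x-\mu|\le C\sqrt\Lambda,\quad W(x)\sim w_\mu^{-1},\quad r(x)\sim w_\mu^{1-p},\quad \phi(x)\preceq w_\mu\gamma_\mu^a(x),\quad f(x)\preceq w_\mu\gamma_\mu(x). \tag{A.13}$$

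Enumerate $\mathcal M$, and assign each $x\in\mathcal G$ to the first $\mu$ for which (A.13) holds. This partitions $\mathcal G$ into measurable cells $G_\mu$.

*Step 5. Normal envelopes from below.* Choose $R=C_2\sqrt\Lambda$ so that $\int_{|x|>R}\gamma_0\le\delta^2$, and put

$$\kappa_\mu=\delta^2w_\mu+\int_{B(\mu,R)}\left(|\xi|^2+1_{\mathcal R^c}\right)f .$$

Each point lies in at most $CR^k$ of these balls, so $\sum\kappa_\mu\lesssim\delta^2$. We construct sets $A_\mu\subset\mathcal R\cap B(\mu,R)$ such that

$$\eta f\succeq\sqrt{w_\mu}\,\gamma_\mu\ \text{ on }A_\mu,\qquad w_\mu\int_{A_\mu^c}\gamma_\mu\preceq\kappa_\mu. \tag{A.14}$$

Fix $\mu$, and write $w=w_\mu$, $\kappa=\kappa_\mu/w$ and $B_t=B(\mu,t)$. Since $\chi(\mu)\sim1$, we have $f(\mu)\sim w$ and $r(\mu)\sim w^{1-p}$. Define

$$\mathcal Z=\{u<u(\mu)/4\},\qquad M(t)=\min_{B_t}\phi/w,\qquad \zeta(t)=-\ln M(t)-t^2/2\tau .$$

The function $(u(\mu)/2-u)_+$ vanishes on half of $B_1$ and exceeds $u(\mu)/4$ on $\mathcal Z$. The Poincaré inequality on $B_t$ and (A.4) therefore give

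$$\mathrm{vol}(\mathcal Z\cap B_t)\le N_1\kappa\,M(t)^{-p}=N_1\kappa\,e^{p\zeta(t)+t^2/2s}\qquad(1\le t\le R), \tag{A.15}$$

where $N_1=e^{C\sqrt\Lambda}$.

Suppose that the right side of (A.15) is at most $v_0=\mathrm{vol}(B_1)/2$. Then every unit ball inside $B_t$ has probability $\gtrsim wM(t)^p$. Each point of $B_{pt}$ is within $pt-t+2$ of all points of one such ball. So $M(pt)\gtrsim M(t)^pe^{-(pt-t)^2/2}$, which is the same as

$$\zeta(pt)\le p\zeta(t)+C\sqrt\Lambda. \tag{A.16}$$

For $t\le\Lambda^{1/4}$, (A.7) gives $\zeta(t)\le C\sqrt\Lambda$. Any larger $t\le R$ is reached from $[a\Lambda^{1/4},\Lambda^{1/4}]$ by $j$ multiplications by $p$, where $p^j\le C\Lambda^{1/4}$. So, for as long as (A.16) applies, it gives $\zeta\le C_3\Lambda^{3/4}$.

Let $t_*$ be the largest $t\in[1,R]$ such that

$$N_1\kappa\exp\left(pC_3\Lambda^{3/4}+t^2/2s\right)\le v_0 .$$

If there is no such $t$, then $\kappa\succeq1$, and $A_\mu=\emptyset$ satisfies (A.14). Otherwise, induction on $j$ shows that $\zeta\le C_3\Lambda^{3/4}$ on $[0,t_*]$. On $B_{t_*}\setminus\mathcal Z$ we then have $r\gtrsim w^{1-p}$ and $f\succeq w\gamma_\mu$.

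Take $A_\mu=\mathcal R\cap B_{t_*}\setminus\mathcal Z$. The first part of (A.14) follows. The complement of $A_\mu$ has three parts, and the integral of $\gamma_\mu$ over each is $\preceq\kappa$:

- Outside $B_{t_*}$, this follows from the choices of $t_*$ and $R$.
- On $\mathcal Z\cap B_{t_*}$, apply (A.15) to shells of unit width.
- At the irregular points of $B_{t_*}\setminus\mathcal Z$, use $w\gamma_\mu\preceq f$ and the definition of $\kappa_\mu$.

*Step 6. One center for each cell.* Call $\mu$ and $\nu$ *linked* if $\mu=\nu$, or if $G_\mu\times G_\nu$ contains a tame pair. Linked points satisfy $w_\mu\sim w_\nu$ and $|\mu-\nu|\le C\sqrt\Lambda$. In particular, each $\mu$ has at most $C\Lambda^{k/2}$ links. All double sums below run over linked pairs.

Let $\tilde c_\mu$ equal $c$ on $A_\mu$ and $\mu$ elsewhere, so that $|\tilde c_\mu-\mu|\le C\sqrt\Lambda$. Put

$$\mathcal E_{\mu\nu}=\sqrt{w_\mu w_\nu}\iint\gamma_\mu(x)\gamma_\nu(y)\mathcal K(x-y)\,|\tilde c_\mu(x)-\tilde c_\nu(y)|^2 .$$

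By (A.14), the weighted integrand on $A_\mu\times A_\nu$ is $\preceq$ the integrand of (A.11). The rest of $\mathcal E_{\mu\nu}$ is $\preceq\kappa_\mu+\kappa_\nu$. Hence $\sum\mathcal E_{\mu\nu}\preceq\Delta$.

Let $m_\mu$ be the mean of $\tilde c_\mu$ under the density proportional to $\gamma_\mu^{1+a}$. After normalization, $\gamma_\mu(x)\gamma_\mu(y)\mathcal K(x-y)$ is the law of a normal pair $(X,Y)$ with that marginal, and with correlation $a$ in each coordinate. Expansion in Hermite polynomials gives

$$E|\psi(X)-\psi(Y)|^2\ge2(1-a)\,E|\psi(X)-E\psi(X)|^2 .$$

Therefore

$$w_\mu\int\gamma_\mu^{1+a}|\tilde c_\mu-m_\mu|^2\le C\mathcal E_{\mu\mu}. \tag{A.17}$$

For $\mu\ne\nu$, the measure $\gamma_\mu(x)\gamma_\nu(y)\mathcal K(x-y)\,dx\,dy$ has total mass equal to a constant times

$$F_{\mu\nu}=\exp\left[-|\mu-\nu|^2/(4s+2)\right].$$

It is proportional to a normal law with a fixed nonsingular covariance. The means of $x$ and $y$ lie on the $\mu$ side and the $\nu$ side, respectively, of the hyperplane that bisects $[\mu,\nu]$. So the set where $x$ and $y$ lie on those sides has mass at least $F_{\mu\nu}/C$.

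Restricted to this set, the marginal of $x$ is at most $\gamma_\mu\gamma_\nu^a\le\gamma_\mu^{1+a}$. Likewise the marginal of $y$ is at most $\gamma_\nu^{1+a}$. The triangle inequality and (A.17) give

$$w_\mu F_{\mu\nu}|m_\mu-m_\nu|^2\lesssim\mathcal E_{\mu\nu}+\mathcal E_{\mu\mu}+\mathcal E_{\nu\nu},$$

and hence

$$\sum w_\mu F_{\mu\nu}|m_\mu-m_\nu|^2\preceq\Delta. \tag{A.18}$$

Let $\mathcal G'=\bigcup_\mu(G_\mu\cap A_\mu)$. By (A.13) and (A.14), $P(Y_0\notin\mathcal G')\preceq\delta$. Define $m(x)=m_\mu$ on $G_\mu\cap A_\mu$, and $m=c$ outside $\mathcal G'$. Then $|m-c|\le C\sqrt\Lambda$, and (A.13) and (A.17) give

$$E\left[\chi\,|c-m|^2\right]\preceq\Delta. \tag{A.19}$$

*Step 7. Crossings between cells.* Let $\mu$ and $\nu$ be linked, and let $x\in G_\mu$. Since $p/2\le1$, (A.13) gives

$$P_x(Y_1\in G_\nu)\le P_x(Y_1\in G_\nu)^{p/2}\preceq\left[w_\mu\gamma_\nu^a(x)/\phi(x)\right]^{p/2}.$$

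Multiply by $f\sim w_\mu^{1-p}\phi^p$, and then use $\phi\preceq w_\mu\gamma_\mu^a$. The product is $\preceq w_\mu\sqrt{\gamma_\mu\gamma_\nu}$. Integrating over $x$ gives

$$P(Y_0\in G_\mu,\,Y_1\in G_\nu)\preceq w_\mu e^{-|\mu-\nu|^2/8s}=w_\mu F_{\mu\nu}^{\theta}.$$

Pairs that are not tame, or that have a point outside $\mathcal G'$, are covered by (A.3). Also $\sum w_\mu|m_\mu-m_\nu|^2\lesssim1$. So Hölder's inequality and (A.18) give

$$E|m(Y_1)-m(Y_0)|^2\preceq\delta+\sum w_\mu F_{\mu\nu}^\theta|m_\mu-m_\nu|^2\preceq\Delta^\theta. \tag{A.20}$$

*Step 8. Removing the weight $\chi$.* Let $\mathcal T_j$ be the event that the first $j$ steps are tame. For regular $y$, the identity $Wf=\chi^p$ gives

$$E_y[\chi(Y_1)^{-p};\mathcal T_1]\le b/\chi(y).$$

By Jensen's inequality, $E_y[\chi(Y_1)^{-\beta};\mathcal T_1]\le[b/\chi(y)]^{a\beta}$ for $0<\beta\le1$. Iterating, and using (A.8) and $a^n\le1/\Lambda$, we get

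$$E_y[\chi(Y_n)^{-1};\mathcal T_n]\le b^s\chi(y)^{-a^n}\le C .$$

The chain is reversible with respect to $f\phi$. So the density of $Y_n$ on the event $\mathcal T_n$ is

$$f(y)\phi(y)\,E_y[\phi(Y_n)^{-1};\mathcal T_n]\le Cb^n\chi(y)f(y).$$

Since $P(\mathcal T_n^c)\lesssim\delta$, we conclude, using (A.3), that

$$E\psi(Y_n)\lesssim E[\chi\psi]+\delta\qquad\text{for }\psi=|c-m|^2\text{ and for }\psi=\|H\|. \tag{A.21}$$

By (2.4),

$$c-m=\tau\sum_{j=1}^nQ^j\xi+Q^n(c-m)+\sum_{j=0}^{n-1}Q^j(Qm-m).$$

Applying (A.2) and (A.19)–(A.21) to these terms gives $E|c-m|^2\preceq\Delta^\theta$. Combining this with (A.20) and (A.2) gives $EV\preceq\Delta^\theta$.

Next, (2.5) implies that

$$\|H\|\le aQ\|H\|+\Gamma,\qquad \Gamma=2V+Q|\xi|^2+\tau\left(UQ|\xi|^2\right)^{1/2}, \tag{A.22}$$

and we now know that $E\Gamma\preceq\Delta^\theta$. Separating the tame pairs from the others,

$$E[\chi Q\|H\|]=\iint W(x)J\,\|H(y)\|\le b\,E[\chi\|H\|]+N_0E[\|H(Y_1)\|;\mathcal T_1^c].$$

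The last term is $\lesssim\delta$, and $ab=\sqrt a<1$. Multiplying (A.22) by $\chi$ and taking expectations therefore gives $E[\chi\|H\|]\preceq\Delta^\theta$. Finally, iterate (A.22) $n$ times and use (A.2) and (A.21). This gives

$$E\|H\|\preceq\Delta^\theta. \tag{A.23}$$

*Step 9. The mixture.* For $0\le t\le\pi/2$, let

$$X_t=c(x)+\cos t\,[x-c(x)]+\sqrt s\,\sin t\;Z .$$

Then $X_0$ has density $f$ and $X_{\pi/2}$ has density $g_f$. Let $\psi$ be smooth and compactly supported, with $|\psi|\le1$. Use $x-c=s\ell+\tau\xi$, and integrate by parts in $x$ and in $Z$. This gives

$$\frac d{dt}E\psi(X_t)=-s\sin t\,(1-\cos t)\,E\,\mathrm{tr}[\psi''(X_t)H(x)]-\tau\sin t\;E[\psi'(X_t)\cdot\xi(x)].$$

Given $x$, the conditional means of $\psi'(X_t)$ and $\psi''(X_t)$ are bounded by $C/\sin t$ and $C/\sin^2t$. Also $1-\cos t\le\sin t$. Integrating over $t$ and taking the supremum over $\psi$ gives

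$$\int|f-g_f|\le C(E\|H\|+\delta).$$

Since $e^{C\Lambda^{4/5}}\le C_\epsilon\delta^{-\epsilon}$, (A.23) now proves (3.1). Rearranging gives (3.2). QED Theorem 3.1.

It is enough to construct the examples for $k=1$. Multiplying by an $N(0,sI_{k-1})$ density leaves the residual unchanged, adds a constant to $S^2$, and does not reduce $d$.

Let $\mathcal C$ be either $\{0,L\}$ or $L\mathbb Z$. Define

$$\Phi_0=\sum_{\mu\in\mathcal C}\gamma_\mu^a,\qquad T\Phi=a^{-1/2}\,\mathcal K*\Phi^p,$$

and define $\omega\ge0$ by $\Phi_0^p=(1+\omega)\sum\gamma_\mu$.

**Lemma A.1:** Let $1/2<a<1$, and let $L$ be large.

1. $1\le T\Phi_0/\Phi_0\le1+Ce^{-L/C}$ everywhere.
2. Suppose that $\Phi/\Phi_0\to1$ uniformly as $L\to\infty$. Then every nonnegative multiple $g$ of a mixture of $N(\mu,s)$ densities satisfies

$$\int_{|x-L/2|\le2\tau/L}|\Phi^p-g|\ \ge\ (CL)^{-1}e^{-L^2/8s}.$$

**Proof:** 1. We have $T\Phi_0-\Phi_0=a^{-1/2}\mathcal K*(\omega\sum\gamma_\mu)$. The function $\omega$ is bounded. At distance at least 1 from the midpoints of adjacent centers, it is at most $Ce^{-L/\tau}$. That region therefore contributes at most $Ce^{-L/\tau}\Phi_0$.

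The unit neighborhood of a midpoint $z$ contributes at most

$$Ce^{-(L/2-1)^2/2s}\,e^{-(|x-z|-1)_+^2/2},$$

whereas $\Phi_0(x)\ge e^{-L^2/8\tau}e^{-|x-z|^2/2\tau}$. Since $\tau>\max(s,1)$, the ratios sum over $z$ to at most $Ce^{-L^2/C}$.

2. Put $x=L/2+2\tau t/L$. Then $e^{L^2/8s}\Phi(x)^p\to(2\cosh t)^p$ uniformly on $[-1,1]$. The function

$$G_L(t)=e^{L^2/8s}e^{(x-L/2)^2/2s}g(x)$$

is the two-sided Laplace transform of a positive measure. So $\iint G_L(t_1+t_2)\psi(t_1)\psi(t_2)\ge0$ for every smooth $\psi$ supported in $[-1/2,1/2]$.

If the assertion failed, some sequence $G_L$ would converge to $(2\cosh t)^p$ in $L^1[-1,1]$. Then $G=\cosh^p$ would have the same positivity property. Let $\psi$ approach linear combinations of the first and third derivatives of a point mass at zero. This gives $G^{(2)}(0)G^{(6)}(0)\ge G^{(4)}(0)^2$. But the difference between the two sides is

$$p(15p^3-30p^2+16p)-(3p^2-2p)^2=6p^2(p-1)(p-2)<0 .$$

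QED Lemma A.1.

**Proof of Theorem 4.1:** Take $\mathcal C=\{0,L\}$, and put $\Phi_{j+1}=T\Phi_j$ and $\Psi_j=\Phi_{j+1}-\Phi_j$. Fix an integer $n$ such that $\beta=a^n<1/4$. Constants may depend on $n$.

The map $T$ is monotone and homogeneous of degree $p$. By Lemma A.1, $\Psi_j\ge0$, and $\Phi_j/\Phi_0\to1$ uniformly for each fixed $j$. The mean value theorem and Jensen's inequality give

$$\Psi_{j+1}\le C\,\mathcal K*(\Phi_0^{p-1}\Psi_j),\qquad \mathcal K*\Phi_0^{p-t}\le C\Phi_0^{1-at}\quad(0\le t\le1).$$

These have two consequences:

$$\int\Psi_{j+1}\Phi_0^{p-t}\le C\int\Psi_j\Phi_0^{p-at},\qquad \sup\frac{\Psi_{j+1}}{\Phi_0^{1-at}}\le C\sup\frac{\Psi_j}{\Phi_0^{1-t}} .$$

Put $B=\int\Psi_0\Phi_0^{p-\beta}$. Using the first consequence $n$ times gives

$$\sup\Psi_{n+1}\le C\int\Psi_n\Phi_0^{p-1}\le CB.$$

Using the second $n$ times then gives $\Psi_{2n+1}\le CB\Phi_0^{1-\beta}$.

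For $y\ge z\ge0$ we have $(y+z)^p-y^p-z^p\le Cy^{p-1}z$. Apply this to $\Psi_0=a^{-1/2}\mathcal K*(\Phi_0^p-\gamma_0-\gamma_L)$, and move the convolution onto $\Phi_0^{p-\beta}$. We find

$$B\le C\int\gamma_0^{1-a\beta}\gamma_L^a\le C\exp\left[-\frac{L^2}{2s}\cdot\frac{a(1-a\beta)}{1+a-a\beta}\right].$$

As $\beta\to0$, the coefficient of $-L^2$ tends to $1/(4s+2)$. Choose $n$ so large that it is at least $(1-\epsilon)/(4s+2)$.

Let $j=2n+2$ and $f=\Phi_j^p/\int\Phi_j^p$. The denominator is bounded above and away from zero, and $S\le CL$. Since $\phi$ is proportional to $\Phi_{j+1}$,

$$\xi=-\left(\Psi_j'-\Psi_j\Phi_j'/\Phi_j\right)/\Phi_{j+1}.$$

By Hölder's inequality and $\Phi_0\le2$,

$$|\mathcal K'|*\Phi_0^{p-\beta}\le C(\mathcal K*\Phi_0^p)^{1-a\beta}\le C\Phi_0^{1-\beta}.$$

Hence $\Psi_j+|\Psi_j'|\le CB\Phi_0^{1-\beta}$ and $|\Phi_j'|\le C\Phi_0^{1-\beta}$. So the Fisher information is finite, $|\xi|\le CB\Phi_0^{-2\beta}$, and

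$$\delta^2\le CB^2\int\Phi_0^{p-4\beta}\le CB^2 .$$

Part 2 of Lemma A.1 gives the bound on $d$. QED Theorem 4.1.

**Proof of Theorem 4.2:** Take $\mathcal C=L\mathbb Z$. We first find a periodic $\Phi$ for which $T\Phi$ is proportional to $\Phi$. We work in the space of even, continuous, $L$-periodic functions, with norm

$$\|v\|_*=\sup_{|x|\le L/2}\frac{|v(x)|}{1+x^2}.$$

Note that $\|v\|_*\le\sup|v|\le L^2\|v\|_*$. Define

$$Pv(x)=Ev(ax+\sqrt a\,Z),\qquad \bar Pv(x)=\sum_\mu\frac{\gamma_\mu^a(x)}{\Phi_0(x)}\,Pv(x-\mu),\qquad \mathcal Nv=v-v(0).$$

Completing the square shows that $T(\Phi_0e^v)=\Phi_0\,\bar P[(1+\omega)e^{pv}]$. It therefore suffices to solve

$$v=\mathcal N\ln\bar P[(1+\omega)e^{pv}]. \tag{A.24}$$

We claim that, for each fixed $j$ and as $L\to\infty$,

$$|\bar P^jv-P^jv|(x)\le o(1)\,\|v\|_*(1+x^2)\qquad(|x|\le L/2).$$

Take $j=1$ and $0\le x\le L/2$. The centers other than $0$ and $L$ have total weight at most $Ce^{-L^2/C}$. The center $L$ has weight at most $e^{-L(L-2x)/2\tau}$. Since $Pv$ is even and has Lipschitz constant at most $C\sup|v|$,

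$$|Pv(x-L)-Pv(x)|\le CL^2(L-2x)\|v\|_* .$$

The product of the last two bounds is at most $CL\|v\|_*$, and it is exponentially small for $x\le L/4$. This proves the claim for $j=1$. The general case follows by induction. Both iterates are bounded by $C\|v\|_*(1+x^2)$ on the whole line, and for $|x|\le L/2$ the event $|ax+\sqrt aZ|>L/2$ has probability at most $Ce^{-L^2/C}$.

Now $P^jv(x)=\psi(a^jx)$, where $\psi(y)=Ev(y+\sigma_jZ)$ and $a\le\sigma_j^2\le a/(1-a^2)$. The function $\psi$ is even. It satisfies $|\psi''|\le C\|v\|_*$ on $[-1,1]$, and $|\psi(y)|\le C\|v\|_*(1+y^2)$ everywhere. So $|\psi(y)-\psi(0)|\le C\|v\|_*y^2$, with $C$ independent of $j$.

It follows that $(p\mathcal N\bar P)^j=p^j\mathcal N\bar P^j$ has norm at most $Ca^j+o(1)$. This is below $1/2$ for a suitable fixed $j$. Hence $I-p\mathcal N\bar P$ has an inverse that is bounded uniformly for large $L$.

Write $\ln\bar P[(1+\omega)e^{pv}]=p\bar Pv+\Omega(v)$. By Lemma A.1, $0\le\Omega(0)\le\bar P\omega\le Ce^{-L/C}$. In the supremum norm, the derivative of $\Omega$ has norm at most $C(\sup|v|+\sup\bar P\omega)$. So $\Omega$ has Lipschitz constant $O(1/L)$ for $\|\cdot\|_*$ on the ball $\|v\|_*\le L^{-5}$. The map

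$$v\mapsto(I-p\mathcal N\bar P)^{-1}\mathcal N\Omega(v)$$

is therefore a contraction of that ball. Its fixed point solves (A.24) and satisfies $\sup|v|\le L^{-3}$.

Fix $L$ so large that part 2 of Lemma A.1 applies to $\Phi=\Phi_0e^v$. The function $F=\Phi^p$ is smooth, positive, periodic and nonconstant, and $\mathcal K*F$ is proportional to $F^a$. Put

$$\Theta_n(x)=\exp\left(-\sqrt{1+x^2/n^2}\right),\qquad f=F\Theta_n\Big/\int F\Theta_n .$$

The denominator is of order $n$, and $S\le Cn$.

Since $|(\ln\Theta_n)'|\le1/n$, we have $\ell=-F'/F+O(1/n)$ uniformly. In particular, $E\ell^2\ge1/C$. Also $\Theta_n(x+z)/\Theta_n(x)$ lies between $e^{-|z|/n}$ and $e^{|z|/n}$. So, uniformly in $x$,

$$\lambda(x)=-\frac{E[Z\,(F\Theta_n)(x+Z)]}{E[(F\Theta_n)(x+Z)]}=-a\frac{F'(x)}{F(x)}+O(1/n).$$

Finally, $[-n,n]$ contains of order $n$ disjoint translates, by multiples of $L$, of the interval in Lemma A.1. On each of them, $\Theta_n$ is within $O(1/n)$ of a constant exceeding $e^{-2}$. By the lemma, each contributes at least $1/(Cn)$ to $\int|f-g|$, for every mixture $g$. So $d\ge1/C$. QED Theorem 4.2.

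**Proof of Corollary 4.3:** Suppose that $\beta<\min(\alpha,\theta)$. Put $t=\min(\alpha,\theta)/\theta$, and choose $\epsilon$ so that $t(\theta-\epsilon)=\beta$. Since $d\le2$ and $S\ge1$, Theorem 3.1 gives $d\le2d^t\le CS^\alpha\delta^\beta$. If $\beta>\theta$, the inequality is contradicted by Theorem 4.1 with small $\epsilon$. If $\beta>\alpha$, it is contradicted by Theorem 4.2. QED Corollary 4.3.

## Notes

[1] Several tools in the proofs are standard.

- The formula $\lambda(x)=x-E_xY_1$ is the Tweedie, or mean shift, formula (Robbins 1956; Fukunaga and Hostetler 1975). The formula $\lambda=Q\ell$ underlies the inequality of Stam (1959).
- The covering argument in Step 1 is familiar from kernel regression (Devroye and Wagner 1980).
- Step 3 is a Caccioppoli-type estimate, the Hermite bound in Step 6 is that of Gebelein (1941), and Step 9 is the usual interpolation of Stein's method.
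- Using two distant profiles to show sharpness follows Figalli and Glaudo (2020) and Deng, Sun and Wei (2021).

The equation $T\Phi=\Phi$ also arises in $p$-adic string theory, where its normal solutions are well known. Biswas, Cembranos and Kapusta (2010) study periodic solutions in that setting.

[2] For $k=1$, the fixed bandwidth limit of Stoker's corrected score (his equation 4.23) has this form, with $a=\mathrm{Cov}(\lambda_h,x)$. Theorem 3.1 applies to it whenever this covariance lies in $[1/2,1)$.
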